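# Ultrahigh Dimensional Feature Screening under Unknown Correlation via Decorrelated RKHS Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-free screening ranks features by their marginal dependence on the response. When the features are correlated, it can discard relevant features and retain irrelevant ones. We propose a kernel procedure that corrects for unknown correlation, and we determine the signal level at which this is possible. The response is arbitrary and depends on at most $s$ of $p$ features. We assume that these features are sub-Gaussian and that the others are a linear function of them plus independent Gaussian noise, as in any Gaussian design. The covariance matrix has bounded diagonal and bounded inverse, and neither it nor its inverse need be sparse. Given $n\le p$ samples with $s\log p\le cn$, the procedure selects, with high probability, no irrelevant feature and every feature whose signal exceeds a constant multiple of
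$$\sqrt{\frac{\log p}{n}}+\frac{s\log p}{n}.$$
The signal is a *sup*-HSIC between the response and the population residual of the feature on all other features. For $s\le p^{1/3}$ this level is minimax optimal up to constants, even in linear models and even if $\sqrt p$ features may be retained. Under these design assumptions, dropping the regression model therefore costs nothing in the rate.

## 1 Introduction

In many data sets the number of features $p$ far exceeds the number of samples $n$, and little is known about how the response is generated. Sure independence screening (Fan and Lv, 2008) handles the dimension by examining one feature at a time. Its model-free versions use distance correlation (Li et al., 2012) or the supremum of the Hilbert–Schmidt independence criterion (HSIC) over a family of kernels (Balasubramanian et al., 2013). The latter method, *sup*-HSIC-SIS, applies to responses such as vectors, graphs and rankings.

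These methods have two well-known weaknesses. An irrelevant feature can inherit a large score from the relevant features with which it is correlated. Correlation can also cancel the score of a relevant feature, which the theory excludes by assuming that all relevant marginal scores are large. Balasubramanian et al. (2013) proposed two iterative remedies and left their analysis open. One of them replaces each feature by its residual on the features selected so far.

Ideally one would use the residual of each feature on *all* other features. For a Gaussian design, this residual is independent of the response whenever the feature is irrelevant. However, it comes from a regression with $p-1$ unrestricted coefficients, and $p\ge n$. Adjusting the response instead would require an unrestricted nonparametric regression on $s$ unknown features. Neither regression can be fitted accurately in general.

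Our main contribution is to show that neither fit is needed. We assume that the irrelevant features follow a Gaussian linear model given the relevant ones, together with tail and eigenvalue bounds (**A1** and **A2** in Section 4). Subject to those bounds, the joint law of the response and the relevant features is arbitrary. We prove the following.

1. For $n\le p$ and $s\log p\le cn$, polynomially many convex programs suffice to retain, with high probability and with no false positives, every feature whose residual dependence exceeds $C(\sqrt{\log p/n}+s\log p/n)$ (Theorem 4.1). No smoothness, marginal signal or irrepresentability condition is used, and $s$ may grow polynomially with $n$.
2. For $s\le p^{1/3}$, no procedure that retains at most $\sqrt p$ features improves this level by more than a constant factor (Theorem 4.2).
3. For Gaussian designs, a characteristic kernel and any response model, every relevant feature has positive signal for almost every mean of the design. A higher order version of the signal, to which Theorem 4.1 also applies, is positive for every mean (Section 5).

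Earlier model-free methods obtain their guarantees in other ways. Knockoffs require the law of the features (Candès et al., 2018). For an unknown Gaussian law they require more observations than features, or a known sparse graph (Huang and Janson, 2020). Fan et al. (2020) apply distance covariance to residuals of sparse linear models, and Xu et al. (2026) remove correlation through a factor model. Nearest neighbour forward selection (Azadkia and Chatterjee, 2021; Huang et al., 2022) allows more general designs than ours, but its guarantees assume smoothness and treat the number of selected features as a constant. Maximizing HSIC over subsets can miss relevant features even at the population level (Liu and Ruan, 2024).

Closest in aim are Guo et al. (2025) and Ye et al. (2024), who correlate a Lasso residual of a feature with transformations of the response; see also Bühlmann and van de Geer (2015). They assume that the regression of the feature on the others is sparse. Their measures are also linear in the residual, and so vanish in a model as simple as $Y=X_1X_2+\text{noise}$ with centered Gaussian features.

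Closest in technique is the debiased Lasso for linear models (Zhang and Zhang, 2014; van de Geer et al., 2014). Our first step is the decorrelation program of Javanmard and Montanari (2014). The term $s\log p/n$ was identified for confidence intervals in linear regression by Cai and Guo (2017), and our lower bound adapts their construction. The new part is the upper bound, where the decorrelated feature enters nonlinearly and the response has no model. Its proof uses the rotation invariance that underlies rotation tests (Langsrud, 2005).

Section 2 defines the signal and Section 3 describes the procedure. Section 4 gives the upper and lower bounds, Section 5 shows when the signal is present, and Section 6 discusses limitations. The main lemma is proved in the appendix.

## 2 RKHS embedding of residual dependence

Let $X\in\mathbb R^p$ have mean $\mu$ and invertible covariance $\Sigma$, and let $Y$ take values in a standard Borel space. The set $\mathcal M$ of relevant features is a minimal set such that $Y$ and $X$ are conditionally independent given $X_{\mathcal M}$. Its complement is $\mathcal I$.

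Let $\mathcal K$ be a family of kernels on the response space. For $K\in\mathcal K$, write $\psi(y)=K(\cdot,y)$, regarded as an element of the complexification $\mathcal H$ of the reproducing kernel Hilbert space (RKHS). We suppress $K$ in the notation.

Put $W=\Sigma^{-1}(X-\mu)$. The coordinate $W_j$ is the residual of the best linear prediction of $X_j$ from the other features, divided by the variance of that residual. For $v\in\mathbb R^p$, define
$$q(v)=v^\top\Sigma^{-1}v,\qquad D(v)=\mathsf E\big[e^{\mathrm i v^\top W}(\psi(Y)-\mathsf E\psi(Y))\big],\qquad \Phi(v)=e^{q(v)/2}D(v).$$
The signal of feature $j$ is
$$\omega_j=\sup_{K\in\mathcal K}\ \sup_{t\in\mathbb R}\ (1+|t|)^{-4}\|D(te_j)\|. \tag{1}$$
The quantity under the suprema is the square root of the HSIC (Gretton et al., 2005) between $W_j$ and $Y$ for the kernels $(1+|t|)^{-8}\cos(t(w-w'))$ and $K$. Thus $\omega_j$ is a *sup*-HSIC. If $\mathcal K$ contains a characteristic kernel, it vanishes exactly when $W_j$ and $Y$ are independent.

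Some features, such as those in a parity of signs, are visible only jointly with others. We include them as follows. Let $v^{-j}$ denote $v$ with its $j$th coordinate set to zero. For $q,q'\ge0$ and $D,D'\in\mathcal H$, put
$$\Gamma(q,D;q',D')=\min\Big\{2,\ e^{-\max(q,q')/2}\big\|e^{q/2}D-e^{q'/2}D'\big\|\Big\}.$$

**Definition 1.** The signal of order $r$ is
$$\omega_j^{(r)}=\sup_{K\in\mathcal K}\ \sup_{\|v\|_0\le r}(1+\|v\|_2)^{-4}\,\Gamma\big(q(v),D(v);q(v^{-j}),D(v^{-j})\big). \tag{2}$$

For kernels bounded by one we have $\|D(v)\|\le1$, so the truncation at 2 has no effect in (2). Hence $\omega_j^{(1)}=\omega_j$. Clearly $\omega_j^{(r)}$ is nondecreasing in $r$.

## 3 Screening via decorrelated embeddings

We observe i.i.d. samples $(x^{(l)},y^{(l)})$, $l=1,\dots,n$. Let $\mathbf X$ be the column-centered data matrix, with columns $\mathbf X_k$. For $z\in\mathbb R^n$, $z'\in\mathcal H^n$ and $B\in\mathcal H^p$, write
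$$\langle z,z'\rangle=\frac1n\sum_l z_lz'_l,\qquad \|z'\|_n^2=\frac1n\sum_l\|z'_l\|^2,\qquad \|B\|_1=\sum_k\|B_k\|,\qquad \|B\|_2^2=\sum_k\|B_k\|^2.$$
We use the same notation for real vectors. Let $\lambda=C_0\sqrt{\log p/n}$ for a constant $C_0\ge1$. For a kernel $K$ and a vector $v$ with $t=\|v\|_2$, perform the following steps.

1. **Decorrelate.** Let $R\in\mathbb R^n$ minimize $\|R\|_n$ subject to $\|\mathbf X^\top R/n-v\|_\infty\le\lambda t$, with $R=0$ if the constraint is infeasible. Put $u=\mathbf X^\top R/n-v$ and $b(v)=\|R\|_n^2$.
2. **Embed.** Put $Z_l=e^{\mathrm iR_l}\big(\psi(y^{(l)})-\frac1n\sum_{l'}\psi(y^{(l')})\big)$ and $\bar Z=\frac1n\sum_lZ_l$.
3. **Correct.** Put $\tilde Z_l=Z_l-\bar Z-\mathrm iR_l\bar Z$, and compute
$$\widehat B\in\arg\min_{B\in\mathcal H^p}\ \tfrac12\|\tilde Z-\mathbf XB\|_n^2+(1+t)^2\lambda\|B\|_1,\qquad \widehat D(v)=\bar Z-\mathrm i\,u^\top\widehat B.$$

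The vector $u$ records the correlations that Step 1 fails to remove, and Step 3 subtracts their first order effect. The term $\mathrm iR_l\bar Z$ is included so that the target of the regression is supported on $\mathcal M$.

Let $\mathcal V$ be the set of vectors with at most $r$ nonzero coordinates, each a multiple of $n^{-1/2}$ with absolute value at most $n^{1/8}$. For a threshold $\delta$, define
$$\widehat\omega_j=\max_{K\in\mathcal K,\ v\in\mathcal V}(1+\|v\|_2)^{-4}\,\Gamma\big(b(v),\widehat D(v);b(v^{-j}),\widehat D(v^{-j})\big),\qquad \widehat{\mathcal M}=\{j:\widehat\omega_j>\delta\}.$$

The coordinates of $\widehat B$ lie in the span of the $\psi(y^{(l)})$. Step 3 is therefore a finite dimensional group Lasso that uses only the Gram matrix of the responses. For fixed $r$, the procedure solves $O((np)^r|\mathcal K|)$ convex programs. Computing the scores does not require knowledge of $s$.

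### 3.1 Relation to *sup*-HSIC-SIS

Take a translation invariant kernel on $\mathbb R$ with spectral measure $\Lambda$, and any $K\in\mathcal K$. The corresponding HSIC between $W_j$ and $Y$ equals
$$\int\|D(te_j)\|^2\,\Lambda(dt)\ \le\ \omega_j^2\int(1+|t|)^8\,\Lambda(dt).$$
Up to a constant, $\omega_j$ thus dominates the *sup*-HSIC over any family for which the last integral is bounded. This includes Gaussian kernels with bandwidth bounded below, though not the distance kernels.

If $\Sigma=I$, then $W_j=X_j-\mu_j$. For such families, the marginal signal assumption of Balasubramanian et al. (2013) then gives a lower bound on $\omega_j$. For other $\Sigma$, our signal is its analogue with the correlation removed.

## 4 Theoretical analysis

Let $s\ge1$ and $\kappa\ge2$. We impose the following assumptions.

**A1** $|\mathcal M|\le s$, and $X_{\mathcal I}=LX_{\mathcal M}+G$ for an unknown matrix $L$ and a Gaussian vector $G$ independent of $(X_{\mathcal M},Y)$. The mean and covariance of $G$ are unknown.

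**A2** $\Sigma_{jj}\le1$ for all $j$, and $\lambda_{\min}(\Sigma)\ge1/\kappa$. Every centered linear form in $X_{\mathcal M}$ has sub-Gaussian norm at most $\kappa$ times its standard deviation.

**A3** $|\mathcal K|\le p$. Every $K\in\mathcal K$ is measurable, has a separable RKHS, and satisfies $K(y,y)\le1$.

The representation in **A1** holds for every response when $X$ is Gaussian. It also allows discrete relevant features, and it is preserved under sampling based on the response, as in case–control studies. Assumption **A2** puts no bound on $\lambda_{\max}(\Sigma)$, so equicorrelated designs are included. Write
$$\varepsilon_n=\sqrt{\frac{\log p}{n}}+\frac{s\log p}{n}.$$

**Theorem 4.1.** *There are positive constants $C_0,C_1,c_0$, depending only on $\kappa$ and $r$, with the following property. Suppose that* **A1**–**A3** *hold, $2\le n\le p$ and $s\log p\le c_0n$. Then, with probability at least $1-1/p$,*
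$$\widehat\omega_j\le C_1\varepsilon_n\quad\text{for all }j\in\mathcal I,\qquad\quad \widehat\omega_j\ge\omega_j^{(r)}-C_1\varepsilon_n\quad\text{for all }j.$$
*On this event, every threshold $\delta\ge C_1\varepsilon_n$ gives*
$$\{j:\omega_j^{(r)}>2\delta\}\subseteq\widehat{\mathcal M}\subseteq\mathcal M .$$

The proof starts from an identity. Given $v$, put
$$a=\Sigma_{\mathcal{MM}}^{-1}v_{\mathcal M},\qquad q_0=a^\top v_{\mathcal M},\qquad D_0=\mathsf E\big[e^{\mathrm ia^\top(X-\mu)_{\mathcal M}}(\psi(Y)-\mathsf E\psi(Y))\big].$$
Since $\mathrm{Cov}(v^\top W,X)=v$, the linear form $v^\top W-a^\top(X-\mu)_{\mathcal M}$ is uncorrelated with $X_{\mathcal M}$. By **A1** it is a centered linear form in $G$ alone. It is therefore Gaussian with variance $q(v)-q_0$ and independent of $(X_{\mathcal M},Y)$. It follows that
$$\Phi(v)=e^{q_0/2}D_0. \tag{3}$$
In particular, $\Phi(v)$ depends only on $v_{\mathcal M}$.

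The next lemma is proved in the appendix. It does not say that $R$ is close to the sample values of $v^\top W$. It says that, up to a small error, using $R$ only replaces the factor $e^{-q(v)/2}$ in $D(v)$ by an observed factor that is essentially no smaller.

**Lemma 1.** *Under the assumptions of Theorem 4.1, put $\rho=\sqrt s\,\lambda$. Fix $K$ and $v$ such that $t=\|v\|_2$ satisfies $(1+t)^2\rho\le1$. With probability at least $1-p^{-3r-2}$,*
$$b(v)\le q(v)+t^2\lambda,\qquad \big\|\widehat D(v)-e^{-b(v)/2}\Phi(v)\big\|\le C(1+t)^4(\lambda+\rho^2),$$
*where $C$ depends only on $\kappa$ and $r$.*

*Proof of Theorem 4.1.* We have $|\mathcal V|\le p^{3r}$. With probability at least $1-1/p$, Lemma 1 therefore holds for all $K\in\mathcal K$ and all $v\in\mathcal V$ to which it applies. Note that $\lambda+\rho^2\le C_0^2\varepsilon_n$.

Fix $j$, $K$ and $v\in\mathcal V$, and let $t=\|v\|_2$. Write $\Omega(v)$ and $\widehat\Omega(v)$ for the corresponding terms in $\omega_j^{(r)}$ and $\widehat\omega_j$. If $(1+t)^2\rho>1$, both lie in $[0,2\rho^2]$. Otherwise the lemma applies to $v$ and to $v^{-j}$. Since $\Gamma$ is 1-Lipschitz in each of its $\mathcal H$-valued arguments,
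$$\widehat\Omega(v)=(1+t)^{-4}\min\Big\{2,\ e^{-\max(b(v),b(v^{-j}))/2}\|\Phi(v)-\Phi(v^{-j})\|\Big\}+O(\varepsilon_n).$$
For $j\in\mathcal I$ the first term vanishes by (3), which proves the first assertion. For any $j$, the bound on $b$ shows that the first term is at least $e^{-t^2\lambda/2}\Omega(v)\ge\Omega(v)-\lambda$. Hence
$$\widehat\omega_j\ge\max_{K\in\mathcal K,\,v\in\mathcal V}\Omega(v)-O(\varepsilon_n).$$

It remains to remove the grid. By the Cauchy–Schwarz inequality, $D$ is $\sqrt\kappa$-Lipschitz. Also $\|D\|\le1$ and $\|\nabla q(v)\|_2\le2\kappa\|v\|_2$. With $q=q(v)$ and $q'=q(v^{-j})$,
$$\Omega(v)=(1+\|v\|_2)^{-4}\big\|e^{-(q'-q)_+/2}D(v)-e^{-(q-q')_+/2}D(v^{-j})\big\|,$$
so $\Omega$ is Lipschitz on $\mathbb R^p$ with a constant depending only on $\kappa$. Every $r$-sparse $v$ with $\|v\|_2\le n^{1/8}$ is within $\sqrt{r/n}$ of $\mathcal V$. For larger $v$ we have $\Omega(v)\le2n^{-1/2}$. This proves the second assertion, and the inclusions follow. □

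For example, suppose that every relevant feature has signal at least $cn^{-\gamma}$ with $0\le\gamma<1/2$. The threshold $cn^{-\gamma}/3$ then recovers $\mathcal M$ exactly, with probability tending to one, when $\log p=o(n^{1-2\gamma})$ and $s\log p=o(n^{1-\gamma})$. The first condition is the dimension range of *sup*-HSIC-SIS.

### 4.1 Lower bounding the signal level

Both terms of $\varepsilon_n$ are necessary, even if many false positives are tolerated.

**Theorem 4.2.** *Let $Y$ be real and let $\mathcal K$ contain the kernel $e^{-(y-y')^2/2}$. Suppose that $p\ge2$, $1\le s\le p^{1/3}$ and $s\log p\le n$. Consider any, possibly randomized, procedure with $|\widehat{\mathcal M}|\le\sqrt p$. There are an index $j$ and a jointly Gaussian law of $(X,Y)$, satisfying* **A1** *and* **A2** *with $\kappa=2$, such that*
$$\omega_j\ge c\,\varepsilon_n\qquad\text{and}\qquad\Pr(j\in\widehat{\mathcal M})\le3p^{-1/8}.$$
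*Here $c>0$ is an absolute constant.*

*Proof.* Let $(X,Y)$ be centered Gaussian with $\mathrm{Var}\,Y=1$ and $\lambda_{\min}(\Sigma)\ge1/2$. Then $\beta_j=\mathrm{Cov}(W_j,Y)$ is the $j$th regression coefficient. The spectral measure of the kernel is the standard normal law $\nu$, so
$$16^2\omega_j^2\ge\|D(e_j)\|^2=e^{-q(e_j)}\int e^{-z^2}(e^{-z\beta_j}-1)^2\,\nu(dz)\ge c\beta_j^2. \tag{4}$$

Let $\mathbb P_0$ be the law of the sample when $X_1,\dots,X_p,Y$ are independent standard normals. Choose $j$ with $\mathbb P_0(j\in\widehat{\mathcal M})\le p^{-1/2}$. Any law $\mathbb P$ with likelihood ratio $\ell$ relative to $\mathbb P_0$ satisfies
$$\mathbb P(j\in\widehat{\mathcal M})\le p^{-1/4}(\mathsf E_0\ell^2)^{1/2}. \tag{5}$$

For the first term of $\varepsilon_n$, keep $\Sigma=I$ and give $X_j$ and $Y$ correlation $\beta_j$, where $\beta_j^2=\log p/(8n)$. Then $\mathsf E_0\ell^2=(1-\beta_j^2)^{-n}\le p^{1/4}$, so (5) is at most $p^{-1/8}$.

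For the second term, let $m=s-1\ge1$ and $\gamma^2=m\log p/(8n)\le1/8$. For a set $S$ of $m$ indices other than $j$, put $V_S=m^{-1/2}\sum_{k\in S}X_k$. Under $\mathbb P_0$, the variables $(X_j-Y)/\sqrt2$, $(X_j+Y)/\sqrt2$ and $X_k$, $k\ne j$, are independent standard normals. Define $\mathbb P_S$ by instead generating $(X_j-Y)/\sqrt2$ as $\gamma V_S$ plus independent $N(0,1-\gamma^2)$ noise. All variances remain one, and
$$\mathrm{Cov}(X_j,Y)=0,\qquad\mathrm{Cov}(X_j,V_S)=-\mathrm{Cov}(Y,V_S)=\gamma/\sqrt2 .$$
Thus $\lambda_{\min}(\Sigma)\ge3/4$ and $\mathcal M=S\cup\{j\}$. The regression coefficient of $X_j$ is $\beta_j=\gamma^2/(2-\gamma^2)\ge\gamma^2/2$.

By Mehler's formula, the likelihood ratios satisfy
$$\mathsf E_0[\ell_S\ell_{S'}]=\big(1-\gamma^2|S\cap S'|/m\big)^{-n}\le p^{|S\cap S'|/4}.$$
Let $\ell$ be the average of $\ell_S$ over $S$. The hypergeometric moment generating function is bounded by the binomial one (Hoeffding, 1963), so
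$$\mathsf E_0\ell^2\le\Big(1+\frac{mp^{1/4}}{p-1}\Big)^m\le e^2 .$$
By (5), some $S$ has $\mathbb P_S(j\in\widehat{\mathcal M})\le ep^{-1/4}$.

Choose the construction with the larger $\beta_j$, using the first if $s=1$. The result follows from (4) and $\log p/n\le\sqrt{\log p/n}$. □

Theorem 4.2 concerns the task of retaining every feature above a given level. Other relevant features in its construction may be weaker. It does not show that the second term is needed when all relevant features are assumed to exceed the level.

## 5 Verifying the signal condition

In this section $X$ is Gaussian. We first describe which features have positive signal, and then give a quantitative bound for interaction models.

### 5.1 Arbitrary responses

**Proposition 5.1.** *Let $X$ be Gaussian, let* **A3** *hold, and let $\mathcal K$ contain a characteristic kernel.*

*(a) $\omega_j>0$ if and only if some shift of the mean of $X_j$, with the law of $Y$ given $X$ held fixed, changes the law of $Y$.*

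*(b) Fix $\Sigma$ and the law of $Y$ given $X$. For Lebesgue almost every $\mu$, we have $\mathcal M=\{j:\omega_j>0\}$.*

*(c) For every $\mu$ and every $r\ge|\mathcal M|$, we have $\mathcal M=\{j:\omega_j^{(r)}>0\}$.*

*Proof.* Let $\varphi(x)=\mathsf E[\psi(Y)\mid X=x]$. The embedding of the law of $Y$ after a shift by $z$ is
$$\Psi(z)=\mathsf E\varphi(X+z)=\mathsf E\big[e^{z^\top W-z^\top\Sigma^{-1}z/2}\varphi(X)\big].$$
The last expression is entire on $\mathbb C^p$, and $\Phi(v)=\Psi(\mathrm iv)-\Psi(0)$. An entire function of one variable is constant on the imaginary axis exactly when it is constant on the real axis. This gives (a).

By (3), irrelevant features have zero signal of every order. Now let $j\in\mathcal M$ and take a characteristic kernel. Suppose that $\partial_j\Psi\equiv0$. Gaussian convolution is injective on bounded functions, so $\varphi$ agrees almost everywhere with a function of $x_{\mathcal M\setminus\{j\}}$. So does the conditional law of $Y$, contradicting the minimality of $\mathcal M$. Hence $\partial_j\Psi\not\equiv0$, and its real zero set is a null set. Changing $\mu$ translates $\Psi$, so (b) follows from (a).

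Finally, $\Psi$ depends only on the coordinates in $\mathcal M$. If $\omega_j^{(r)}=0$ with $r\ge|\mathcal M|$, then $\partial_j\Psi$ vanishes on $\mathrm i\mathbb R^p$ and therefore everywhere. This contradiction proves (c). □

The idea behind (b), that a generic shift exposes hidden variables, is known in learning theory; see Cornacchia et al. (2025). The proposition is qualitative and gives no uniform lower bound on the signal.

### 5.2 Interaction models

Let $Y=f(X)+e$, where $e$ is independent of $X$ and $\mathrm{Var}\,Y\le1$. Let $f$ be a multilinear polynomial of degree at most $d$, with no heredity constraint. The total effect of feature $j$ is $I_j=\mathsf E\,\mathrm{Var}(f(X)\mid X_{-j})$. The next proof uses a bounded version of the device of correlating squared features with the squared response (Andoni et al., 2014; Kong et al., 2017).

**Corollary 5.2.** *In this model, let $X$ be Gaussian, let* **A2** *and* **A3** *hold, and let $\mathcal K$ contain $e^{-(y-y')^2/2}$. Then $\omega_j\ge c_dI_j$, where $c_d>0$ depends only on $d$. If $I_j\ge I$ for all $j\in\mathcal M$, where $0<I\le1$, and $C(\kappa,d)I^{-2}\log p\le n\le p$, then the procedure with $r=1$ and $\delta=c_dI/3$ returns $\mathcal M$ with probability at least $1-1/p$.*

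*Proof.* Let $t=q(e_j)^{-1/2}\le1$. Then $U=tW_j$ is standard normal and independent of $(X_{-j},e)$. By multilinearity, $Y-\mathsf EY=A+BU$, where $(A,B)$ is independent of $U$ and $\mathsf EB^2=I_j\le1$. Here $B$ is a polynomial in $X_{-j}$, and $A$ is such a polynomial plus $e$. Gaussian polynomials of degree at most $d$ satisfy $\|\cdot\|_{L^4}\le3^{d/2}\|\cdot\|_{L^2}$, so $\mathsf EB^4+\mathsf EA^2B^2\le C_dI_j$.

Integrating over $U$ gives
$$\mathrm{Cov}\big(\cos U,e^{\mathrm iz(A+BU)}\big)=e^{-1/2}\,\mathsf E\big[e^{\mathrm izA}h(zB)\big],\qquad h(x)=e^{-x^2/2}(\cosh x-1).$$
Since $\max(0,x^2/2-x^4/4)\le h(x)\le x^2/2$, the real part is at least $e^{-1/2}I_j(z^2/2-C_dz^4/4)$. Integrate its square over $|z|\le C_d^{-1/2}$ against $\nu$, as in (4). This bounds the norm of the real part of $D(te_j)$ from below and gives $\omega_j\ge c_dI_j$.

The Hermite expansion of $f$ gives
$$\sum_jI_j\le\mathsf E\|\nabla f\|_2^2\le\kappa\,\mathsf E[\nabla f^\top\Sigma\nabla f]\le\kappa d .$$
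We may therefore apply Theorem 4.1 with $s=\lfloor\kappa d/I\rfloor$. For $C(\kappa,d)$ large enough, $s\log p\le c_0n$ and $C_1\varepsilon_n\le c_dI/3$. □

When the total effects are of order $1/s$, a constant multiple of $s^2\log p$ samples thus suffices for every fixed $d$, although the model may have order $s^d$ coefficients.

## 6 Discussion

Under **A1**–**A3**, model-free screening can be corrected for unknown dense correlation at the signal level $\sqrt{\log p/n}+s\log p/n$. For $s\le p^{1/3}$ this is the best level possible even in linear models. The procedure develops the residual idea of Balasubramanian et al. (2013), but it is a different algorithm, and we have not analyzed their two iterative methods.

The conditional Gaussianity in **A1** is essential to our proof, and **A2** excludes nearly collinear features. The constants are not optimized, and we report no experiments. It would be interesting to extend the result to Gaussian copulas and to find the optimal rate of exact recovery when all relevant features are strong.

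## Appendix: Proof of Lemma 1

We use two published tools.

**Hilbert space concentration.** Independent centered random elements $\xi_l$ of a separable Hilbert space satisfy
$$\mathsf E\cosh\Big(z\Big\|\sum_l\xi_l\Big\|\Big)\le\prod_l\mathsf E\big(e^{z\|\xi_l\|}-z\|\xi_l\|\big),\qquad z>0$$
(Pinelis and Sakhanenko, 1986). By Markov's inequality, for $x\ge1$, each of the following holds with probability at least $1-2e^{-x}$:

- $\|\sum_l\xi_l\|\le C(x\sum_l\sigma_l^2)^{1/2}$, if $\|\xi_l\|$ has sub-Gaussian norm at most $\sigma_l$;
- $\|\sum_l\xi_l\|\le C\sigma(\sqrt{nx}+x)$, if each $\|\xi_l\|$ has sub-exponential norm at most $\sigma$.

**Matrix deviation** (Liaw et al., 2017). Let $\mathbf A$ have $n$ independent isotropic rows of sub-Gaussian norm at most $\sigma$. Let $\mathcal T$ be a subset of the unit sphere, let $g$ be a standard Gaussian vector, and let $x\ge1$. With probability at least $1-2e^{-x}$,
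$$\sup_{w\in\mathcal T}\big|\|\mathbf Aw\|_2-\sqrt n\big|\le C\sigma^2\Big(\mathsf E\sup_{w\in\mathcal T}|g^\top w|+\sqrt x\Big).$$

We apply these bounds $O(p)$ times with $x=(3r+4)\log p$. We choose $C_0$ large and then $c_0$ small. In particular, $\rho\le1/(8\sqrt\kappa)$, and $p$ is large enough that the total failure probability is at most $p^{-3r-2}$.

The case $v=0$ is trivial, so let $t>0$. The procedure is translation invariant, so let $\mu=0$. Put $T=1+t$, $b=b(v)$ and $\varepsilon=\lambda+\rho^2\le2\rho$. The symbol $O(\cdot)$ bounds the norm of a term up to a constant depending only on $\kappa$ and $r$.

**Step 1: the design.** By **A1** and **A2**, every linear form in $X$ has sub-Gaussian norm at most $\kappa+2$ times its standard deviation. Concentration gives $\|\mathbf X_k\|_n^2\le2$ for all $k$.

The entries of $\mathbf X^\top\mathbf X\Sigma^{-1}v/n$ are the sample covariances of the $X_k$ with $v^\top W$. Their population values are $v_k$, and $q(v)\le\kappa t^2$. For $C_0$ large, $\mathbf X\Sigma^{-1}v$ is therefore feasible in the decorrelation program, and
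$$b\le\|\mathbf X\Sigma^{-1}v\|_n^2\le q(v)+t^2\lambda .$$
This is the first assertion. Feasibility also gives $\|u\|_\infty\le t\lambda$. Projection onto the column space of $\mathbf X$ preserves the constraint, so $R$ lies in that space and $\langle\mathbf 1,R\rangle=0$.

Apply matrix deviation to the rows $\Sigma^{-1/2}x^{(l)}$ and the set
$$\mathcal T=\{\Sigma^{1/2}w:\ \|\Sigma^{1/2}w\|_2=1,\ \|w\|_1\le1/\lambda\}.$$
The expected supremum is at most $\sqrt{2\log(2p)}/\lambda\le2\sqrt n/C_0$. Centering the columns changes $\|\mathbf Xw\|_n$ by at most $\|\bar x\|_\infty/\lambda\le1/4$, where $\bar x$ is the sample mean. Thus $\|\mathbf Xw\|_n\ge1/2$ for all such $w$. By homogeneity,
$$\|\Sigma^{1/2}w\|_2\le\max(2\|\mathbf Xw\|_n,\lambda\|w\|_1)\qquad\text{for all }w\in\mathbb R^p.$$
Apply this to each coordinate of $B\in\mathcal H^p$ in a real orthonormal basis of $\mathcal H$. Summing the squares and using Minkowski's inequality gives
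$$\|B\|_2^2\le\kappa\big(4\|\mathbf XB\|_n^2+\lambda^2\|B\|_1^2\big). \tag{6}$$

In particular, $\mathbf X_{\mathcal M}^\top\mathbf X_{\mathcal M}/n\succeq I/(8\kappa)$. If $P_{\mathcal M}$ is the projection onto the column space of $\mathbf X_{\mathcal M}$, then
$$\|P_{\mathcal M}z\|_n\le\sqrt{8\kappa s}\,\max_{k\in\mathcal M}\|\langle\mathbf X_k,z\rangle\|\qquad\text{for all }z\in\mathcal H^n. \tag{7}$$

**Step 2: rotation invariance.** The distributional statements in this step do not condition on the events of Step 1. Let $\mathcal S$ denote the sample of $(X_{\mathcal M},Y)$. Let $N$ be the span of $\mathbf 1$ and the columns of $\mathbf X_{\mathcal M}$, with projection $P$. Write
$$(I-P)R=\tau\theta,\qquad\tau\ge0,\quad\theta\in N^\perp,\quad\|\theta\|_n=1 .$$
If $\tau=0$, draw $\theta$ uniformly. Let $P'$ be the projection onto $N'=N+\mathrm{span}(\theta)$.

Given $\mathcal S$, assumption **A1** makes the law of $\mathbf X$ invariant under every orthogonal map $\mathbf O$ that fixes $N$ pointwise. The minimizer $R$ is unique, so replacing $\mathbf X$ by $\mathbf{OX}$ replaces $R$ by $\mathbf OR$ and leaves $\tau$ and $PR$ unchanged. Hence $(\mathbf{OX},\mathbf O\theta)$ has the same conditional law as $(\mathbf X,\theta)$.

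Take $\mathbf O$ Haar distributed on this group and condition on the original pair. Then $\mathbf O\theta$ is uniform on its sphere. Given $\mathbf O\theta$, the image of a vector orthogonal to $N$ and $\theta$ is uniform among vectors of the same length orthogonal to $N$ and $\mathbf O\theta$. This proves two facts.

(i) Given $(\mathcal S,\tau,PR)$, the vector $\theta$ is uniform on its sphere in $N^\perp$.

(ii) Given $(\mathcal S,\tau,PR,\theta)$, each $(I-P')\mathbf X_k$ is spherically symmetric in $N'^\perp$.

Put $g=\chi\theta/\sqrt n+Pg'$. Here $\chi^2$ is chi-squared with $\dim N^\perp$ degrees of freedom and $g'$ is standard Gaussian, and both are drawn independently given the data. By (i), $g\sim N(0,I_n)$ given $(\mathcal S,\tau)$.

Concentration gives $\|g\|_n^2=1+O(\lambda)$. Since $\dim N\le s+1$, it also gives $\|Pg\|_n^2=O(\rho^2)$. Therefore
$$\|\theta-(I-P)g\|_n=O(\varepsilon),\qquad\|\theta-g\|_n=O(\rho). \tag{8}$$
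On the events of Step 1, we have $R=P_{\mathcal M}R+\tau\theta$ and $\tau\le\sqrt b=O(t)$.

**Step 3: a comparison sample.** Let $a,q_0,D_0$ be as in (3), so that $\|a\|_2\le\kappa t$ and $q_0\le\kappa t^2$. Define
$$\bar\psi_l=\psi(y^{(l)})-\mathsf E\psi(Y),\qquad h_l=e^{\mathrm ia^\top x^{(l)}_{\mathcal M}}\bar\psi_l,\qquad A=\Sigma_{\mathcal{MM}}^{-1}\mathsf E\big[x^{(1)}_{\mathcal M}h_1\big]\in\mathcal H^{|\mathcal M|}.$$
The vector $A$ is the population regression coefficient of $h_1$ on the relevant features, so $\mathsf E\|X_{\mathcal M}^\top A\|^2\le1$. Apply **A2** to each real coordinate of $X_{\mathcal M}^\top A$ and add the sub-exponential norms of the squares. This shows that $\|X_{\mathcal M}^\top A\|$ has sub-Gaussian norm $O(1)$.

Put $U=\mathbf X_{\mathcal M}a$ and $V=\mathbf X_{\mathcal M}A$. Concentration of i.i.d. sample means and covariances gives, for $k\in\mathcal M$,
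$$\begin{aligned}
&\langle\mathbf X_k,U\rangle=v_k+O(t\lambda),&&\|U\|_n^2=q_0+O(t^2\lambda),\\
&\langle U,V\rangle=v_{\mathcal M}^\top A+O(t\lambda),&&\langle\mathbf X_k,h-V\rangle=O(\lambda),\\
&\langle\mathbf 1,h\rangle=D_0+O(\lambda),&&\langle\mathbf 1,\bar\psi\rangle=O(\lambda),\\
&a^\top\bar x_{\mathcal M}=O(t\lambda),&&\|V\|_n=O(1).
\end{aligned}\tag{9}$$

Next define
$$R^0_l=a^\top x^{(l)}_{\mathcal M}+\tau g_l,\qquad Z^0_l=e^{\mathrm iR^0_l}\bar\psi_l=e^{\mathrm i\tau g_l}h_l,\qquad\eta=e^{-\tau^2/2}.$$
Given $(\mathcal S,\tau)$, the $g_l$ are independent, with $\mathsf Ee^{\mathrm i\tau g_l}=\eta$ and $\mathsf Eg_le^{\mathrm i\tau g_l}=\mathrm i\tau\eta$. Conditional concentration shows that, for $k\in\mathcal M$, each of the following is $O(\lambda)$:
$$\begin{gathered}
\langle\mathbf 1,Z^0-\eta h\rangle,\qquad\langle\mathbf X_k,Z^0-\eta h\rangle,\qquad\langle g,Z^0\rangle-\mathrm i\tau\eta\langle\mathbf 1,h\rangle,\\
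\langle g,\mathbf 1\rangle,\qquad\langle g,\mathbf X_k\rangle,\qquad\langle g,V\rangle.
\end{gathered}\tag{10}$$

Write $R-R^0=\Delta+\Delta'$, where
$$\Delta=P_{\mathcal M}(R-R^0),\qquad\Delta'=-\langle\mathbf 1,R^0\rangle\mathbf 1+\tau\big(\theta-(I-P)g\big).$$
By (8)–(10), $\|\Delta'\|_n=O(t\varepsilon)$. Since $\langle\mathbf X_k,R\rangle=v_k+u_k$, relations (7), (9) and (10) give
$$\|\Delta\|_n=O(t\rho),\qquad\|P_{\mathcal M}R-U\|_n=O(t\rho),\qquad\|P_{\mathcal M}Z^0-\eta V\|_n=O(\rho). \tag{11}$$
As $\|\bar\psi_l\|\le2$, it follows that
$$\|Z-Z^0\|_n=O(T\rho),\qquad\bar Z=\eta D_0+O(T\rho). \tag{12}$$

**Step 4: second order expansions.** Replacing the empirical centering of $\psi$ by its expectation and dropping $\Delta'$ changes $\bar Z$ by $O(T\varepsilon)$. The inequality $|e^{\mathrm ix}-1-\mathrm ix|\le x^2/2$ and (11) then give
$$\bar Z=\eta D_0+\mathrm i\langle\Delta,Z^0\rangle+O(T^2\varepsilon).$$
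Since $\Delta$ lies in the range of $P_{\mathcal M}$, (11) gives $\langle\Delta,Z^0\rangle=\eta\langle\Delta,V\rangle+O(t\rho^2)$. The vector $V$ also lies in that range, so
$$\langle\Delta,V\rangle=\langle R,V\rangle-\langle U,V\rangle-\tau\langle g,V\rangle=u_{\mathcal M}^\top A+O(t\lambda).$$
Therefore
$$\bar Z=\eta D_0+\mathrm i\eta\,u_{\mathcal M}^\top A+O(T^2\varepsilon). \tag{13}$$

Similarly, $\|P_{\mathcal M}R\|_n^2=2\langle U,R\rangle-\|U\|_n^2+\|P_{\mathcal M}R-U\|_n^2$ and $\langle U,R\rangle=q_0+u_{\mathcal M}^\top a$. Hence
$$b=\tau^2+q_0+2u_{\mathcal M}^\top a+O(t^2\varepsilon). \tag{14}$$

**Step 5: the regression has a sparse target.** Define $B^*_{\mathcal M}=\eta(A-\mathrm iaD_0)$ and $B^*_{\mathcal I}=0$. Since $\mathbf 1$ and $R$ lie in $N'$, we can write $\tilde Z-\mathbf XB^*=\xi+\zeta$, where $\xi=(I-P')Z$ and
$$\zeta=(P_{\mathcal M}Z-\eta V)-\mathrm i\big((P_{\mathcal M}R)\bar Z-\eta UD_0\big)+\theta\big(\langle\theta,Z\rangle-\mathrm i\tau\bar Z\big).$$
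The first two terms of $\zeta$ are $O(T^2\rho)$ in $\|\cdot\|_n$, by (11) and (12). For the third, (8)–(10) and (12) give
$$\langle\theta,Z\rangle=\langle g,Z^0\rangle+O(T\rho)=\mathrm i\tau\eta D_0+O(T\rho)=\mathrm i\tau\bar Z+O(T^2\rho).$$
Thus $\|\zeta\|_n=O(T^2\rho)$.

Condition as in (ii). This fixes $R$ and $Z$, and hence $\xi$, with $\|\xi\|_n\le2$. The vector $(I-P')\mathbf X_k$ has the same distribution of direction as $(I-P')g''$ for a fresh standard Gaussian $g''$. With the required probability,
$$\|(I-P')g''\|_n\ge\tfrac12,\qquad\|\langle g'',\xi\rangle\|\le C\sqrt{\log p/n},$$
where $C$ does not depend on $C_0$. Since $\xi=(I-P')\xi$ and $\|(I-P')\mathbf X_k\|_n\le\sqrt2$, a large enough $C_0$ gives
$$\max_{k\le p}\|\langle\mathbf X_k,\xi\rangle\|\le\lambda/2 .$$

The usual Lasso argument (Bickel et al., 2009) now applies. Put $Q=\widehat B-B^*$ and $\lambda'=T^2\lambda$. Compare the objective at $\widehat B$ and $B^*$, and use $\|\zeta\|_n\|\mathbf XQ\|_n\le\|\zeta\|_n^2+\frac14\|\mathbf XQ\|_n^2$. This gives
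$$\tfrac14\|\mathbf XQ\|_n^2+\tfrac12\lambda'\|Q\|_1\le\|\zeta\|_n^2+2\lambda'\sqrt s\,\|Q\|_2 .$$
By (6) and $\rho\le1/(8\sqrt\kappa)$, the last term is at most
$$\tfrac14\|\mathbf XQ\|_n^2+16\kappa s\lambda'^2+\tfrac14\lambda'\|Q\|_1.$$
Hence $\|Q\|_1=O(T^2s\lambda)$, and
$$u^\top\widehat B=\eta\,u_{\mathcal M}^\top A-\mathrm i\eta\,(u_{\mathcal M}^\top a)D_0+O(T^3\rho^2). \tag{15}$$

**Step 6: conclusion.** Put $\alpha=u_{\mathcal M}^\top a$, so that $|\alpha|\le\kappa t^2\rho$. The terms involving $A$ in (13) and (15) cancel, leaving
$$\widehat D(v)=\eta D_0(1-\alpha)+O(T^3\varepsilon).$$
By (3) and (14),
$$e^{-b/2}\Phi(v)=\eta D_0\exp\big(-\alpha+O(t^2\varepsilon)\big).$$
The exponent is bounded because $T^2\rho\le1$. The exponential therefore equals $1-\alpha+O(t^4\rho^2+t^2\varepsilon)$. Since $\|\eta D_0\|\le1$, the last two displays differ by $O(T^4\varepsilon)$, which is the second assertion. □
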